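# How Many Experts Does a Routing Tree Emulate? Three Sharp Thresholds for the Structural Flexibility of S'MoRE

Claude

*Autonomous unpublished manuscript*

## Abstract

S'MoRE (Zeng et al., 2025) assembles a few low-rank residuals into routing trees with $F$ leaves. Its *structural flexibility* $\Gamma=e^{\Theta(F)}$ counts the trees whose outputs differ, however slightly. We ask how many trees can define experts that differ by a given margin in mean square over tokens, relative to the norms of the weights. At margin $F^{-\beta}$ the answer has three thresholds. For $\beta<1/2$, the optimal count is $\exp(F^{2\beta+o(1)})$. For $1/2<\beta<1$, it is $\Gamma\exp(-F^{2-2\beta+o(1)})$. For $\beta>1$, almost all trees can be separated. Plain ReLU models with rank-one residuals, the original layer widths and Gaussian tokens attain these rates, and no wider model, other Lipschitz activation or other token distribution improves them. Separating *all* trees with ReLU requires a strictly larger exponent, which we determine exactly once the rank exceeds an explicit constant. For top-2 routing among 4 residuals it is $1+\frac12\log_2\frac53$.

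## 1 Introduction

The capacity of a Mixture-of-Experts (MoE) is often measured by counting its routing choices. S'MoRE (Zeng et al., 2025) makes this count very large. It has $L$ layers of $s$ residuals each, and every activated residual above the first layer selects $f$ children. A routing choice is thus a tree with $F=f^L$ leaves. There are $\Gamma=e^{\Theta(F)}$ trees, and Zeng et al. prove that suitable parameters give all of them distinct outputs.

However, distinct outputs can be almost equal. The proof of that theorem sets the low-rank matrices to zero, so each tree yields a constant vector of dimension $O(L)$. Among $\Gamma$ such vectors, some must be doubly exponentially close relative to their size.

An expert is a *function* of the token, and function space has much more room. Two trees may agree on one token and disagree on the next. This suggests the question: **how many routing trees can define experts that are a prescribed distance apart?**

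**Proposed work.** We extend structural flexibility to a count $\Gamma(\varepsilon)$ at margin $\varepsilon$ and determine its behavior at polynomial margins.

| Margin $\varepsilon=F^{-\beta}$ | Optimal number of separated experts |
|---|---|
| $0<\beta\le 1/2$ | $\exp(F^{2\beta+o(1)})$ |
| $1/2<\beta<1$ | $\Gamma\cdot\exp(-F^{2-2\beta+o(1)})$ |
| $1<\beta<\beta^*$ | $(1-o(1))\,\Gamma$, but fewer than $\Gamma$ |
| $\beta>\beta^*$ (rank at least $s+2$) | $\Gamma$ |

Here $\beta^*=1+\frac12\log_f\big(2-\frac1{\lfloor s/2\rfloor+1}\big)$, and the activation is ReLU. The main difficulty is that every ReLU layer shrinks the distance between *some* pair of trees by a fixed extra factor. We avoid this loss for almost all trees by letting small subtrees compute their own addresses, so that the upper layers can be nearly linear.

## 2 Background and Related Work

**Expressivity of MoE.** The closest result is Theorem 3.4 of Zeng et al. (2025), which gives the count $\Gamma$ without a margin. Boix-Adserà and Rigollet (2025) construct well-separated expert combinations for one flat top-$k$ layer and derive benefits of granularity. Su et al. (2026) study routing through tropical geometry. He et al. (2026) bound the metric entropy of MoE classes as their parameters vary. We fix the parameters and vary only the tree.

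**Separation in graph neural networks.** Suitable sum aggregation distinguishes non-isomorphic trees (Xu et al., 2019), and small randomized ReLU networks can do so by hashing (Aamand et al., 2022). Davidson and Dym (2025) show that the quality of separation deteriorates with depth. Their recursive adversarial trees are the closest precedent for our upper bound in Theorem 3.5. They bound Hölder exponents for continuous node features and random weights, whereas we determine optimal packings of discrete trees. Our addresses play the role of random node identifiers (Sato et al., 2021), but each subtree must compute its own using shared weights.

**Norm-based capacity.** We measure margins relative to products of spectral norms, as in Bartlett et al. (2017). Removing one layer at a time is a standard way to bound complexity (Golowich et al., 2018); see Nakhleh and Nowak (2026) for recent entropy bounds. Our first upper bound is an instance of this method. The second upper bound, the matching constructions and the exponent $\beta^*$ are, to our knowledge, new.

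### 2.1 Preliminaries

Fix integers $s>f\ge2$ and a rank $r\ge1$. We number the layers $1,\dots,L$. As in S'MoRE, layer $\ell$ has width $d_\ell=\ell sr$. Asymptotic notation refers to $L\to\infty$, and $[\cdot]_+$ denotes ReLU.

**Routing trees.** The set $\mathcal T_0$ contains only the empty tree. A tree $T\in\mathcal T_\ell$ consists of a set $S\subset[s]$ of size $f$ and a subtree $T_n\in\mathcal T_{\ell-1}$ for each $n\in S$. With $\omega=\binom sf$ and $F=f^L$,
$$\Gamma=|\mathcal T_L|=\omega^{(F-1)/(f-1)}.$$

**Propagation.** Residual $n$ of layer $\ell$ is an affine map $u_\ell^n(x)=B_\ell^nA_\ell^nx+b_\ell^n$ of rank at most $r$ in the token $x\in\mathbb R^d$. The embedding of $T\in\mathcal T_\ell$ is
$$y_T(x)=\frac1f\sum_{n\in S}\sigma_\ell\big(u_\ell^n(x)+W_\ell\,y_{T_n}(x)\big)\in\mathbb R^{d_\ell},\tag{1}$$
where the $W_1$ term is absent. The **expert** of $T\in\mathcal T_L$ is the function $\Phi_T=W_{L+1}y_T$, with $W_{L+1}$ the final projection to $\mathbb R^d$.

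This is the model in the proof of Zeng et al.'s Theorem 3.4: it has biases, equal weights on the selected children, and an ideal router that may choose any tree. We have replaced sums by means, which only moves a factor $f$ into the next matrix.

## 3 Structural Flexibility with a Margin

### 3.1 Definition

For a token distribution $\mu$, write $\|y\|_\mu^2=\mathbb E_{x\sim\mu}\|y(x)\|^2$. A margin is meaningful only after the scale is fixed.

**Definition 3.1.** A model $\Theta$ is *normalized* if each $\sigma_\ell$ is 1-Lipschitz with $\sigma_\ell(0)=0$, each $W_\ell$ has spectral norm at most 1, and each $\|u_\ell^n\|_\mu\le1$. Let $N_\Theta(\varepsilon)$ be the largest number of trees whose experts have pairwise $\|\cdot\|_\mu$-distance at least $\varepsilon$. Define
$$\Gamma(\varepsilon)=\max_\Theta N_\Theta(\varepsilon),$$
where $\Theta$ ranges over normalized **ReLU** models and $\mu=\mathcal N(0,I_d)$ with $d\ge(s+1)L$.

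**Rescaling.** For a positively homogeneous 1-Lipschitz activation, normalization is just a choice of unit. Suppose $\|W_j\|\le\rho_j$ with $\rho_j>0$, and let $R>0$ satisfy
$$R\ge\max_{\ell,n}\ \|u_\ell^n\|_\mu\prod_{j=\ell+1}^{L+1}\rho_j.\tag{2}$$
Multiply $u_\ell^n$ by $R^{-1}\prod_{j>\ell}\rho_j$ and divide $W_\ell$ by $\rho_\ell$. The resulting model is normalized, and its experts are $\Phi_T/R$.

### 3.2 Two Baselines

**A single token.** A normalized model has $\|y_T\|_\mu\le\ell$ for $T\in\mathcal T_\ell$. If $\mu$ is a point mass, or if the residuals ignore the token, comparing volumes gives $N_\Theta(\varepsilon)\le(1+2L/\varepsilon)^{d_L}$.

**No activation.** If every $\sigma_\ell$ is the identity, $\Phi_T$ depends only on how often each residual occurs in $T$. Hence $N_\Theta(\varepsilon)\le(F+1)^{sL}$.

Both baselines give only $\exp(O(L^2))$ experts at margin $F^{-\beta}$. The counts below therefore require both a nonlinearity and variation across tokens.

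### 3.3 Model Capacity

**Theorem 3.2.** For every $r\ge1$ and fixed $\beta>0$:

- (a) If $\beta\le\frac12$, then $\log\Gamma(F^{-\beta})=F^{2\beta+o(1)}$.
- (b) If $\frac12<\beta<1$, then $\log\big(\Gamma/\Gamma(F^{-\beta})\big)=F^{2-2\beta+o(1)}$.
- (c) If $\beta>1$, then $\Gamma(F^{-\beta})\ge(1-1/F)\,\Gamma$ for all large $L$.

Thus the count jumps from $\Gamma^{o(1)}$ to $\Gamma^{1-o(1)}$ at $\beta=1/2$. The fraction of separated trees jumps from $o(1)$ to $1-o(1)$ at $\beta=1$. The upper bounds hold at every depth and for a much larger class of models.

**Proposition 3.3.** There are $c,C>0$, depending only on $s$ and $f$, such that every normalized model satisfies
$$\log N_\Theta(\varepsilon)\le\frac{CL^4}{\varepsilon^2},\qquad \log\frac{\Gamma}{N_\Theta(\varepsilon)}\ge\frac12\Big\lfloor c\min\{F,\varepsilon^2F^2\}\Big\rfloor .$$
The widths, ranks and token distribution are arbitrary, and $\sigma_\ell$ may be an MLP.

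For the lower bounds, cut the trees at a height $h$. A *slot* of $T$ is a pair $(p,\tau)$, where $p=(p_L,\dots,p_{h+1})$ is a path of residuals from the root and $\tau\in\mathcal T_h$ is the subtree below it. The set $\mathcal S(T)$ of slots has size $f^{L-h}$ and determines $T$. Put $D(T,T')=|\mathcal S(T)\setminus\mathcal S(T')|$.

**Proposition 3.4.** There is $C=C(s,f)$ with the following property. Fix $0<\eta<\frac12$ and set $h=\lceil\eta L\rceil$. For all large $L$ and Gaussian tokens, there are a normalized ReLU model with residuals of rank at most one, and a set $\mathcal G$ of at least $(1-1/F)\Gamma$ trees, such that
$$\|\Phi_T-\Phi_{T'}\|_\mu^2\ge F^{-2-C\eta}\,D(T,T')\qquad\text{for all }T,T'\in\mathcal G.$$

The proofs are in Appendix A. The construction has three ideas. *First*, the bottom $h$ layers record both the content of a subtree and an address, namely its residual usage counts modulo a large constant $m$. In almost every tree, all slots have different addresses. *Second*, the address is encoded as a Fourier character of the token, so different addresses give orthogonal functions. The norm spent per layer does not depend on $m$. *Third*, orthogonal signals cannot cancel. The upper layers can therefore mark positions using gates that are almost always open and lose almost nothing.

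### 3.4 Separating Every Tree

The exceptional trees in Proposition 3.4 cannot be avoided. Define
$$\delta_\Theta=\min_{T\ne T'}\|\Phi_T-\Phi_{T'}\|_\mu,\qquad k=\lfloor s/2\rfloor+1,\qquad\kappa=\frac{k}{2k-1}.$$
Then $F^{-\beta^*}=\kappa^{L/2}/F$.

**Theorem 3.5.**

- (a) Every normalized model whose activations are coordinatewise and nondecreasing has $\delta_\Theta\le2\kappa^{(L-1)/2}/F$. The widths, ranks and token distribution are arbitrary.
- (b) If $r\ge s+2$, there are normalized ReLU models with Gaussian tokens and $\delta_\Theta\ge F^{-\beta^*-o(1)}$.

The configuration $s=4$, $f=2$, $r\in\{8,16\}$ considered by Zeng et al. meets the rank condition. Its three thresholds are $\frac12$, $1$ and $\beta^*\approx1.368$.

### 3.5 Model Variants

The first two thresholds cannot be improved by changing the activation. The third is a cost of monotonicity and can be removed.

**Proposition 3.6.** Every normalized model has $\delta_\Theta\le2/F$. With the activation $\sigma(t)=|t|$, rank one and Gaussian tokens, some normalized model has $\delta_\Theta\ge c/(LF)$, where $c=c(s)>0$.

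## 4 Conclusion

Structural flexibility survives a margin requirement. A ReLU S'MoRE with $sL$ rank-one residuals can hold $\Gamma^{1-o(1)}$ experts at any polynomial margin below $F^{-1/2}$, and this exponent is optimal. Separating almost every tree requires exponent $1$. Separating every tree requires exponent $\beta^*$ with ReLU, and only $1$ with the absolute value.

## References

- A. Aamand et al. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. NeurIPS, 2022.
- A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory, 1993.
- P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS, 2017.
- E. Boix-Adserà, P. Rigollet. The power of fine-grained experts. arXiv:2505.06839, 2025.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
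- Y. Davidson, N. Dym. On the Hölder stability of multiset and graph neural networks. ICLR, 2025.
- N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.
- S. He et al. Towards a statistical understanding of Mixture-of-Experts. arXiv:2609.03501, 2026.
- M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Networks, 1993.
- J. Nakhleh, R. Nowak. Deep neural variation spaces. arXiv:2607.05546, 2026.
- M. Plotkin. Binary codes with specified minimum distance. IRE Trans. Inf. Theory, 1960.
- R. Sato, M. Yamada, H. Kashima. Random features strengthen graph neural networks. SDM, 2021.
- Y. Su, H. Tang, Z. Gong, Y. Liu. Sparsity is combinatorial depth. arXiv:2602.03204, 2026.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR, 2019.
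- M. Zaheer et al. Deep Sets. NeurIPS, 2017.
- H. Zeng et al. S'MoRE: Structural Mixture of Residual Experts for parameter-efficient LLM fine-tuning. NeurIPS, 2025. arXiv:2504.06426.

## A Details of Theoretical Analysis

### A.1 Proof of Proposition 3.3

For a finite subset $K$ of a Hilbert space, let $w(K)=\mathbb E\max_{v\in K}\langle X,v\rangle$, where $X$ is standard Gaussian on the span of $K$. This *Gaussian width* is monotone, positively homogeneous and additive under Minkowski sums, and it vanishes on single points. We use three standard facts.

- **(G1)** If $\phi$ is 1-Lipschitz, then $w(\phi(K))\le w(K)$. This follows from the Sudakov–Fernique inequality (Vershynin, 2018, Theorem 7.2.11).
- **(G2)** If $K_1,\dots,K_M$ lie in the ball of radius $\rho$ about 0, then $w(\bigcup_jK_j)\le\max_jw(K_j)+\rho\sqrt{2\log M}$. This follows from Gaussian concentration and the maximal inequality (Boucheron et al., 2013, Theorem 5.5 and §2.5).
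- **(G3)** If $K$ contains $N$ points at pairwise distance at least $\varepsilon$, then $\log N\le C_0w(K)^2/\varepsilon^2$ for an absolute constant $C_0$. This is Sudakov's minoration (Vershynin, 2018, Theorem 7.4.1).

Since $\|W_{L+1}\|\le1$, it suffices to bound packings of the embeddings $y_T$.

**Stage 1: All trees.** Let $K_\ell=\{y_T:T\in\mathcal T_\ell\}$. The maps $\phi_\ell^n(y)=\sigma_\ell(u_\ell^n+W_\ell y)$ are 1-Lipschitz for $\|\cdot\|_\mu$, and
$$K_\ell=\bigcup_{|S|=f}\ \frac1f\sum_{n\in S}\phi_\ell^n(K_{\ell-1}).$$
This set lies in the ball of radius $\ell$. By (G1) and (G2),
$$w(K_\ell)\le w(K_{\ell-1})+\ell\sqrt{2\log\omega}.$$
Hence $w(K_L)\le L^2\sqrt{2\log\omega}$, and (G3) gives the first bound.

**Stage 2: Trees that differ in few places.** Each tree has $F/f$ subtrees of height 1, which we order lexicographically by their paths. Set
$$j=\Big\lfloor\min\Big\{\frac Ff,\ \frac{\varepsilon^2F^2}{4C_0f^2}\Big\}\Big\rfloor .$$
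Partition $\mathcal T_L$ into classes of size $\omega^j$ by fixing everything except the first $j$ of these subtrees.

Within a class, consider a height-$\ell$ subtree that contains $i$ of the free subtrees. By (G1), additivity and induction on $\ell$, its possible embeddings have width at most $i f^{-(\ell-1)}w(K_1)$. The whole class therefore has width at most $(jf/F)\sqrt{2\log\omega}$. By (G3), the logarithm of the size of an $\varepsilon$-separated subset of the class is at most
$$\frac{2C_0j^2f^2\log\omega}{\varepsilon^2F^2}\le\frac j2\log\omega .$$
Summing over the classes gives $N_\Theta(\varepsilon)\le\Gamma\omega^{-j/2}$. Since $\omega\ge3$, the second bound follows. ∎

### A.2 Building Blocks

**Gates.** Whenever $|y|\le1\le|t|$,
$$\tfrac12\big([t+y]_+-[t-y]_+\big)=y\,\mathbf 1[t>0].\tag{3}$$
We call these two units a *gate with control $t$*. The matrix that reads the half-difference of one pair and feeds it, with signs $\pm$, to the next pair has norm 1. Stacking gates in (1) computes
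$$G_{\varnothing}=1,\qquad G_T=\frac1f\sum_{n\in S}z_\ell^n\,G_{T_n}\quad(T\in\mathcal T_\ell),\tag{4}$$
where $z_\ell^n$ indicates that the control of residual $(\ell,n)$ is positive. The bias supplies the initial value 1, and $|G_T|\le1$ throughout. In all constructions, unused units have zero weights.

Say that a random $z\in\mathbb R^s$ has *efficiency* $\lambda$ if $\mathbb E\|\sum_nz^n\Delta_n\|^2\ge\lambda$ whenever $\Delta_1,\dots,\Delta_s$ are Hilbert space vectors, not all zero, and each nonzero one has norm at least 1.

**Lemma A.1.** Let the $z_\ell$ in (4) be independent, with efficiencies $\lambda_\ell>0$. For distinct $T,T'\in\mathcal T_\ell$, both $\mathbb E\,G_T^2$ and $\mathbb E(G_T-G_{T'})^2$ are at least $f^{-2\ell}\lambda_1\cdots\lambda_\ell$. Moreover:

1. Independent uniform $\{0,1\}$ coordinates have efficiency $1/4$.
2. Independent uniform signs have efficiency $1$.
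3. The first $s$ coordinates of the indicator of a uniform $k$-subset of $[2k-1]$ have efficiency $\kappa$.

*Proof.* Both $G_T$ and $G_T-G_{T'}$ have the form $\frac1f\sum_nz_\ell^n\Delta_n$. Each $\Delta_n$ is $0$, or $\pm G_\tau$, or $G_\tau-G_{\tau'}$ for distinct $\tau,\tau'\in\mathcal T_{\ell-1}$. At least one is of the last two kinds, and all are independent of $z_\ell$. The first claim follows by induction.

In the three cases, $\mathbb E\|\sum_nz^n\Delta_n\|^2$ equals $a\sum_n\|\Delta_n\|^2+b\|\sum_n\Delta_n\|^2$ with $(a,b)=(\frac14,\frac14)$, $(1,0)$ and $(\frac\kappa2,\frac\kappa2)$ respectively. This settles cases 1 and 2. In case 3, a single nonzero $\Delta_n$ makes both terms at least $\kappa/2$. Two or more make the first term at least $\kappa$. ∎

The next lemma is an exact version, on finite sets, of the convex hull argument of Barron (1993).

**Lemma A.2.** Let $P$ be a polynomial map between Euclidean spaces, and let $\rho>0$. There is $C_P=C(P,\rho)$ such that, for every finite set $\mathcal Z$ in the ball of radius $\rho$ about 0, there are $U,V,b$ of norm at most $C_P$ with $P(Z)=V[UZ+b]_+$ on $\mathcal Z$.

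*Proof.* By stacking, we may assume that $P$ is scalar. It is then a finite sum of univariate polynomials $p(\langle v,Z\rangle)$ with $\|v\|=1$. For $|t|\le\rho$, Taylor's formula gives
$$p(t)=p(-\rho)[1]_++p'(-\rho)[t+\rho]_++\int_{-\rho}^{\rho}p''(\theta)[t-\theta]_+\,d\theta .$$
So for some $M=M(P,\rho)$, the restriction of $P/M$ to $\mathcal Z$ lies in the closed convex hull of the functions $\pm[\langle v,\cdot\rangle+b]_+$ with $\|v\|\le1$ and $|b|\le\rho+1$.

These functions form a compact subset of the finite-dimensional space $\mathbb R^{\mathcal Z}$, so their convex hull is already closed. Thus $P=M\sum_j\pm\alpha_j[\langle v_j,\cdot\rangle+b_j]_+$ on $\mathcal Z$, with finitely many $\alpha_j\ge0$ summing to 1. Take rows $\sqrt{\alpha_j}\,v_j$, biases $\sqrt{\alpha_j}\,b_j$ and output weights $\pm M\sqrt{\alpha_j}$. ∎

### A.3 Proof of Proposition 3.4

Choose an integer $m$ with $(m/2)^\eta\ge f^4$. We write $C_\eta$ for constants that may depend on $\eta,m,s,f$ but not on $L$. The construction uses at most $C_\eta$ units per layer, and only two in layers up to a constant $\ell_0$. We choose $\ell_0$ so that all later layers are wide enough. Complex numbers are stored as pairs of reals.

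**Stage 1: Reading the token.** Assign to each residual $(\ell,n)$ its own coordinate $g_\ell^n$ of $x$. It reads no other coordinate, so its rank is at most one.

For a standard normal $g$, choose disjoint compact intervals $I_0,\dots,I_{m-1}\subset[1,\infty)$ with $\Pr(|g|\in I_j)=1/(4m)$. This is possible because $\Pr(|g|\ge1)>1/4$. Choose $\theta$ with $\Pr(g+\theta\ge1)=e^{-\eta}$. Let $\Omega$ be the event that, for all $n$,
$$|g_\ell^n|\in\textstyle\bigcup_jI_j\quad(\ell\le h),\qquad|g_\ell^n+\theta|\ge1\quad(\ell\ge h+2).$$
Then $\mu(\Omega)\ge4^{-sh}e^{-s\eta L}$. Let $\nu$ be $\mu$ conditioned on $\Omega$. All identities below are on $\Omega$.

For $\ell\le h$, put $z_\ell^n=\mathbf 1[g_\ell^n>0]$, and put $\xi_\ell^n=e^{2\pi ij/m}$ when $|g_\ell^n|\in I_j$. For $\ell\ge h+2$, put $z_\ell^n=\mathbf 1[g_\ell^n+\theta>0]$. Under $\nu$ all these variables are independent. For $\ell\le h$ they are uniform. For $\ell\ge h+2$, the probability $q=\nu(z_\ell^n=0)$ is positive, depends only on $\eta$, and satisfies $1-q\ge e^{-\eta}$.

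**Stage 2: Content and address (layers $1$ to $h$).** Gates with controls $g_\ell^n$ compute the content $G_\tau$ of (4). By Lemma A.1, distinct $\tau,\tau'\in\mathcal T_h$ satisfy
$$\|G_\tau\|_\nu^2\ge(2f)^{-2h},\qquad\|G_\tau-G_{\tau'}\|_\nu^2\ge(2f)^{-2h}.\tag{5}$$

Define $\chi_T=1$ for trees of height $\ell_0$, and
$$\chi_T=\prod_{n\in S}\xi_\ell^n\,\chi_{T_n}\qquad(T\in\mathcal T_\ell,\ \ell_0<\ell\le h).$$
For $\tau\in\mathcal T_h$, let $c_\ell^n(\tau)$ count the occurrences of residual $(\ell,n)$ in $\tau$. The *address* of $\tau$ is
$$a(\tau)=\big(c_\ell^n(\tau)\bmod m\big)_{\ell_0<\ell\le h,\ n\in[s]}.$$
Then $\chi_\tau=\prod_{\ell_0<\ell\le h}\prod_n(\xi_\ell^n)^{c_\ell^n(\tau)}$ depends only on $a(\tau)$. Different addresses give orthonormal functions under $\nu$.

To compute $\chi_T$ with mean aggregation, we use the power-sum encoding of Zaheer et al. (2017). Let $\psi(\zeta)=(\zeta,\zeta^2,\dots,\zeta^f)$ and
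$$Z_T=\frac1f\sum_{n\in S}\big(\psi(\xi_\ell^n),\ \psi(\chi_{T_n})\big)\in\mathbb C^{2f}.$$
At height $\ell_0$, set $Z_T=(\psi(1),\psi(1))$. By Newton's identities, $\chi_T=\Pi(Z_T)$ for a polynomial $\Pi$ that depends only on $f$. Every $Z_T$ lies in a finite set $\mathcal Z$ that depends only on $m$ and $f$ and is contained in the ball of radius $\sqrt{2f}$.

For $\ell_0<\ell\le h$, residual $n$ has two further groups of units.

- The first is $[a'g_\ell^n+b']_+$, with vectors $a',b'$ and a matrix $V'$ chosen so that $V'[a'g_\ell^n+b']_+=\psi(\xi_\ell^n)$. These exist because the prescribed values on the intervals $\pm I_j$ extend to a continuous piecewise linear function. Scaling up $a'$ and $b'$ ensures $\|V'\|\le1$.
- The second is $[UZ_{T_n}+b]_+$, with $U,V,b$ given by Lemma A.2 for $P=\psi\circ\Pi$. Thus $V[UZ_{T_n}+b]_+=\psi(\chi_{T_n})$.

Applying $\operatorname{diag}(V',V)$ to the means of these two groups gives $Z_T$. So $W_{\ell+1}$ can supply $UZ_T$ to the next layer. In layer $\ell_0+1$ this input is constant, and the bias supplies it. Consequently $\|W_\ell\|\le C_1$ for $\ell\le h$, where **$C_1\ge1$ depends only on $f$**.

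**Stage 3: Attaching the address (layer $h+1$).** Choose a real linear functional $\Lambda$ whose values at distinct points of $\mathcal Z$ differ by at least 2. List these points as $Z_1,\dots,Z_J$ in increasing order of $\Lambda$, and put $t_j(Z)=\Lambda(Z)-\Lambda(Z_j)+1$. On $\mathcal Z$ we have $|t_j|\ge1$ and
$$\Pi(Z)=\sum_{j=1}^J\big(\Pi(Z_j)-\Pi(Z_{j-1})\big)\mathbf 1[t_j(Z)>0],$$
with $\Pi(Z_0)$ read as 0. By (3), $\chi_\tau G_\tau$ is a fixed linear function of the $2J$ units $[t_j(Z_\tau)\pm G_\tau]_+$.

Layer $h+1$ has $s$ copies of these units. Residual $n$ switches off all copies except the $n$-th using a sufficiently negative bias. A fixed linear map then reads $\frac1f\sum_{n\in S}\mathbf e_n\chi_{T_n}G_{T_n}\in\mathbb C^s$ from this layer, where $\mathbf e_n$ is the $n$-th basis vector.

**Stage 4: Marking positions (layers $h+2$ to $L$).** Each of these $2s$ real coordinates has absolute value at most 1. In every remaining layer, residual $n$ passes each coordinate through a gate with control $g_\ell^n+\theta$. The final projection reads the half-differences. This yields
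$$\Phi_T=f^{-(L-h)}\sum_{(p,\tau)\in\mathcal S(T)}\chi_\tau\,v_p\,G_\tau,\qquad v_p=\mathbf e_{p_{h+1}}\prod_{\ell=h+2}^Lz_\ell^{p_\ell}.\tag{6}$$
The matrices $W_{h+1}$ and $W_{h+2}$ have norm at most $C_\eta$, all later matrices have norm at most 1, and all $\|u_\ell^n\|_\mu\le C_\eta$. We may therefore take $R=C_\eta C_1^h$ in (2).

**Stage 5: Most trees have distinct addresses.** Let $\mathcal G$ consist of the trees whose slots have pairwise different addresses.

For uniform $\tau\in\mathcal T_h$, the counts $c_\ell^1(\tau)$ are independent across $\ell$, with laws $\mathrm{Bin}(f^{h-\ell},f/s)$. As $N\to\infty$, the law $\mathrm{Bin}(N,f/s)$ becomes uniform modulo $m$, because $|1-f/s+\zeta f/s|<1$ for every $m$-th root of unity $\zeta\ne1$. So in all but $C_\eta$ layers, each residue has probability at most $2/m$. Two independent subtrees thus share an address with probability at most $C_\eta(2/m)^h\le C_\eta F^{-4}$.

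Given the upper layers of a uniform tree, its height-$h$ subtrees are independent and uniform. A union bound over at most $F^2$ pairs gives $|\mathcal G|\ge(1-1/F)\Gamma$ for large $L$.

**Stage 6: Distances.** Put $\lambda=qe^{-\eta L}(2f)^{-2h}$. We claim that distinct slots satisfy
$$\|v_pG_\tau\|_\nu^2\ge\lambda,\qquad\|v_pG_\tau-v_{p'}G_{\tau'}\|_\nu^2\ge\lambda.\tag{7}$$
The vectors $v_p$ are independent of the contents, and $\nu(v_p\ne0)\ge e^{-\eta L}$. Together with (5), this proves the first inequality, and the second when $p=p'$. If $p_{h+1}\ne p'_{h+1}$, the two terms are pointwise orthogonal, so the first inequality applies. In the remaining case, $p_\ell\ne p'_\ell$ for some $\ell\ge h+2$. Then $v_p\ne0$ and $v_{p'}=0$ with probability at least $qe^{-\eta L}$, and (5) applies again.

Now take $T,T'\in\mathcal G$. Let $\Psi_a(T)=v_pG_\tau$ if $T$ has a slot $(p,\tau)$ with address $a$, and let $\Psi_a(T)=0$ otherwise. The characters in (6) are orthonormal and independent of all $z_\ell^n$. Hence
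$$\|\Phi_T-\Phi_{T'}\|_\nu^2=f^{-2(L-h)}\sum_a\|\Psi_a(T)-\Psi_a(T')\|_\nu^2 .$$
The slots in $\mathcal S(T)\setminus\mathcal S(T')$ have different addresses, and by (7) each contributes at least $\lambda$ to the sum. After normalization, the squared $\mu$-distance is therefore at least
$$\frac{\mu(\Omega)}{R^2}\cdot\frac{qe^{-\eta L}4^{-h}}{F^2}\,D(T,T')\ \ge\ F^{-2-C\eta}D(T,T')$$
for large $L$. Here $C$ depends only on $s$ and $f$, because $C_1$ does not depend on $m$. ∎

### A.4 Proof of Theorem 3.2

Proposition 3.3 gives the required upper bounds on $\Gamma(F^{-\beta})$ in (a) and (b). We prove the lower bounds.

**Part (c).** Apply Proposition 3.4 with $C\eta\le2\beta-2$. Distinct trees have $D\ge1$, so all of $\mathcal G$ is separated.

**Part (b).** Put $j=\lceil F^{2-2\beta+C\eta}\rceil$. Trees of $\mathcal G$ with $D\ge j$ are at distance at least $F^{-\beta}$. There are $Q=s^{L-h}|\mathcal T_h|$ possible slots, and $\log(Q+1)=O(F^\eta)$.

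Given $T$, a tree $T'$ with $D(T,T')<j$ is determined by a symmetric difference of fewer than $2j$ slots. There are thus at most $(Q+1)^{2j}$ such trees. Greedy selection, as in the Gilbert–Varshamov bound, gives at least $|\mathcal G|/(Q+1)^{2j}$ separated trees. Therefore
$$\log\big(\Gamma/\Gamma(F^{-\beta})\big)=O\big(F^{2-2\beta+(C+1)\eta}\big).$$
Since $\eta$ can be arbitrarily small, (b) follows.

**Part (a).** Fix $\beta'\in(\frac12,1)$ and put $L'=\lfloor L\beta/\beta'\rfloor$. By (b), some model of depth $L'$ has $\exp(\Omega(f^{L'}))$ experts at pairwise distance at least $f^{-L'\beta'}\ge F^{-\beta}$.

Insert $L-L'$ layers before its final projection, with $u_\ell^n=0$ and with $W_\ell$ padding its input by zeros. The projection ignores the padding. Extend each tree by placing a copy of it below every path of one fixed upper tree. ReLU embeddings are nonnegative, so the new layers preserve them. Hence $\log\Gamma(F^{-\beta})=\Omega(F^{\beta/\beta'})$. Letting $\beta'\downarrow\frac12$ proves (a). ∎

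### A.5 Proof of Theorem 3.5

**Part (a).** Let $\delta_\ell$ be the smallest distance between embeddings of distinct trees in $\mathcal T_\ell$. Replacing one residual shows that $\delta_1\le2/f$.

For $\ell\ge2$, let $\tau\ne\tau'$ attain $\delta_{\ell-1}$. Put $\Delta=W_\ell(y_\tau-y_{\tau'})$, $v_0=0$, and
$$v_n=\sigma_\ell(u_\ell^n+W_\ell y_\tau)-\sigma_\ell(u_\ell^n+W_\ell y_{\tau'})\qquad(n\in[s]).$$
For $0\le n<n'\le s$, the function $(v_{n'}-v_n)/f$ is the difference of the embeddings of two distinct trees. If $n=0$, replace $\tau$ by $\tau'$ below residual $n'$. If $n\ge1$, place $\tau$ below $n'$ and $\tau'$ below $n$, and then swap them. Hence $\|v_{n'}-v_n\|_\mu\ge f\delta_\ell$.

We now use the averaging argument of Plotkin (1960). Fix a token and a coordinate. The activation is nondecreasing and 1-Lipschitz, so there $v_n=\lambda_n\Delta$ with $\lambda_0,\dots,\lambda_s\in[0,1]$. The convex function $\sum_{n<n'}(\lambda_n-\lambda_{n'})^2$ is maximized at a vertex of the cube. Its maximum is therefore
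$$\lfloor(s+1)^2/4\rfloor=\kappa\tbinom{s+1}2 .$$
Summing over coordinates and integrating over tokens gives
$$\tbinom{s+1}2f^2\delta_\ell^2\le\sum_{n<n'}\|v_n-v_{n'}\|_\mu^2\le\kappa\tbinom{s+1}2\delta_{\ell-1}^2 .$$
Thus $\delta_\ell\le\sqrt\kappa\,\delta_{\ell-1}/f$. Since $\delta_\Theta\le\delta_L$, (a) follows.

**Part (b).** We realize case 3 of Lemma A.1. Fix $\eta\in(0,1)$ and assign to layer $\ell$ its own block $g_\ell\in\mathbb R^{2k-1}$ of token coordinates. Choose $\gamma>0$ so small that the compact, permutation-invariant set
$$\Omega_0=\{g:\ \|g\|_\infty\le1/\gamma,\ \ |g^i-g^j|\ge4\gamma\text{ for }i\ne j\}$$
has Gaussian measure at least $1-\eta$.

Let $\theta(g)$ be the midpoint of the $k$-th and $(k+1)$-th largest coordinates of $g$. One-hidden-layer ReLU networks approximate continuous functions uniformly on compact sets (Leshno et al., 1993). So some $\hat\theta(g)=v^\top[Ug+b]_+$ is within $\gamma$ of $\theta$ on $\Omega_0$. By scaling up $U$ and $b$, we may assume $\|v\|\le\gamma/\sqrt2$. On $\Omega_0$, the control
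$$t^n(g)=\big(g^n-\hat\theta(g)\big)/\gamma$$
has absolute value at least 1. It is positive exactly when $g^n$ is among the $k$ largest coordinates.

Choose a constant $\ell_0$ such that layers $\ell\ge\ell_0$ have room for one gate and the units $[Ug+b]_+$. For $\ell\le\ell_0$, use gates with controls $g_\ell^n$. For $\ell>\ell_0$, use controls $t^n(g_\ell)$. To supply these, let every residual of layer $\ell-1$ compute the same helper units $H=[Ug_\ell+b]_+$, which averaging leaves unchanged. Each residual then reads at most $2k\le s+2$ coordinates.

For $\ell>\ell_0$, the matrix $W_\ell$ maps the previous gate pair $(a_1,a_2)$ and the helper units to
$$\frac{a_1-a_2}2\,(1,-1)-\frac{v^\top H}{\gamma}\,(1,1).$$
The squared norm of this vector is at most $a_1^2+a_2^2+\|H\|^2$. So all matrices have norm at most 1, and $R$ in (2) is bounded independently of $L$.

Condition on $|g_\ell^n|\ge1$ for $\ell\le\ell_0$ and $n\in[s]$, and on $g_\ell\in\Omega_0$ for $\ell>\ell_0$. This event has probability at least $4^{-s\ell_0}(1-\eta)^L$. Under the conditional law, the gate vectors are independent across layers. They have efficiency $1/4$ up to layer $\ell_0$. Afterwards they have efficiency $\kappa$, by the symmetry of $\Omega_0$. Lemma A.1 gives
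$$\delta_\Theta^2\ge c_\eta(1-\eta)^L\kappa^LF^{-2}$$
for some $c_\eta>0$ independent of $L$. Since $\eta$ is arbitrary, (b) follows. ∎

### A.6 Proof of Proposition 3.6

Changing one leaf changes a height-1 embedding by at most $2/f$. Each later layer multiplies this distance by at most $1/f$, so $\delta_\Theta\le2/F$.

For the lower bound, replace (3) by
$$\tfrac12\big(|t+y|-|t-y|\big)=y\operatorname{sign}(t)\qquad(|y|\le1\le|t|),$$
and use the controls $2sL\,g_\ell^n$. A standard normal satisfies $\Pr(|g|<\gamma)\le\gamma$, so all $sL$ controls have absolute value at least 1 with probability at least $1/2$. Conditioned on this event, their signs are independent and uniform. Case 2 of Lemma A.1 gives squared $\mu$-distances at least $F^{-2}/2$. All matrices have norm at most 1, so we may take $R=O(sL)$ in (2). ∎

## B Limitations

Like the original notion of structural flexibility, our results assume an ideal router and equal weights on the selected children. They do not cover token-dependent softmax weights, and they do not show that training finds our constructions. The upper bounds hold at every depth, but the ReLU constructions are asymptotic and are not informative at $L=2$ or $3$. We have not determined the finer behavior at the thresholds themselves, or whether Theorem 3.5(b) holds for Gaussian tokens when $r<s+2$.
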